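# Differentially-Private Hierarchical Clustering of Subpopulations: Tight Lower Bounds and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Imola et al. (2023) gave edge-private algorithms for Dasgupta's hierarchical clustering cost on $n$ vertices. Their additive error is $\tilde O(n^2/\epsilon)$ in exponential time, and $\tilde O(n^{2.5}/\epsilon)$ in polynomial time by way of a synthetic graph. Recent work closes this gap when the whole vertex set is clustered. We show that the gap is inherent when the synthetic graph must also serve subsets of up to $s$ vertices, chosen after its release.

Let $s=n^\theta$ with $\theta\le 1/11$, and allow any constant multiplicative error. Exponential time achieves additive error $\tilde O(s^2/\epsilon)$. Under the planted clique conjecture, the optimal error in polynomial time is $\Theta(s^{2.5}\sqrt{\log n}/\epsilon)$, and it is $\Theta(s^3/\epsilon)$ if the weights must be nonnegative. Both bounds are attained by adding independent noise to every pair. A polynomial gap remains for every $\theta<1$.

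We also prove, unconditionally, that any private release yielding a $(1+\gamma)$-approximate tree for each subset has additive error $\Omega(\frac{s^2}{\epsilon}\min\{1/\gamma,\sqrt s\})$ for small $\gamma$. This is tight up to logarithms.

## 1 Introduction

Hierarchical clustering summarizes a similarity graph by a tree in which similar items meet near the leaves. Dasgupta (2016) turned this task into an optimization problem. Since similarities often record private relationships, Imola et al. (2023) asked how well it can be solved under edge differential privacy (DP).

They proved that additive error $\Omega(n^2/\epsilon)$ is necessary, and nearly matched this with the exponential mechanism. Their efficient algorithm publishes a synthetic graph in which every tree has roughly its true cost, with additive error $\tilde O(n^{2.5}/\epsilon)$. Eliáš et al. (2026) have since reached $\tilde O(n^2/\epsilon)$ with a better synthetic graph.

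The appeal of a synthetic graph is that it can be reused at no further privacy cost. A basic form of reuse is to restrict it to a *cohort*, such as the users in one city or the patients with one diagnosis. The guarantees above concern only the full vertex set. In this work, we ask whether one release can give every cohort of size $s$ the error $\tilde O(s^2/\epsilon)$ that it would get if it were known in advance.

**Main contributions.** First, we show in Section 4 that, under the planted clique conjecture, no efficiently computable synthetic graph does so. For $s=n^\theta$ with $\theta\le 1/11$, and any constant ratio $\alpha>1$, the additive errors are as follows.

| Running time | Released weights | Additive error |
|---|---|---|
| exponential | nonnegative | $\tilde O(s^2/\epsilon)$ |
| polynomial | arbitrary reals | $\Theta(s^{2.5}\sqrt{\log n}/\epsilon)$ |
| polynomial | nonnegative | $\Theta(s^3/\epsilon)$ |

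Thus the exponents $2$ and $2.5$ of Imola et al. reappear as a separation between exponential and polynomial time. The hardness is caused by privacy, since otherwise one could publish the input.

Second, we prove an unconditional lower bound for releases of any form and any running time. It gives the optimal trade-off between ratio and additive error up to logarithms. In particular, the exponent $2.5$ is forced at ratio $1+O(s^{-1/2})$, even for $s=n$.

Finally, Section 5 derives the matching upper bounds from known mechanisms.

## 2 Related Work

**Private hierarchical clustering.** The lower bound of Imola et al. (2023) was extended to weight-level privacy by Deng et al. (2025), and to approximate DP by Imola, Pagh and Retschmeier (2026). These bounds are information-theoretic and at most quadratic in the number of vertices.

**Private synthetic graphs.** Gupta, Roth and Ullman (2012) analyzed independent noise for cut queries. For cuts $(A,V\setminus A)$ with relative error $\gamma$, Eliáš et al. (2026) and Liu and Meng (2026) achieve additive error $\tilde O(n/(\gamma\epsilon))$ in polynomial time. Theorem 1 rules out the analogous error $\tilde O(s/\epsilon)$ for cuts between two sets of size $s$.

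Both papers also prove lower bounds for releasing cut *values*, with the dependence on $\gamma$ that appears in Theorem 2. Like Liu and Meng, we use random graphs of degree about $\gamma^{-2}$. Theorem 2 needs a different argument because only *trees* are released, and for a single cohort its conclusion is false.

**Hardness of synthetic data.** Dwork et al. (2009) proved cryptographic hardness for specially designed queries. Ullman and Vadhan (2011) did so for natural queries over an exponentially large domain, and Ghazi et al. (2026) for coresets. Our domain, the set of vertex pairs, has polynomial size.

**Planted clique.** We use the conjecture at constant edge densities, as in Hajek, Wu and Xu (2015) and Brennan, Bresler and Huleihel (2018). Lemma 2 is a rooted version of the amplification by random induced subgraphs of Hirahara and Shimizu (2024). Its concentration step is a read-$k$ bound in the sense of Gavinsky et al. (2015).

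## 3 Preliminaries

### 3.1 Hierarchical Clustering

An input graph $G$ gives each unordered pair of an $n$-element set $V$ a nonnegative integer weight $G_{uv}\le n^{O(1)}$. Lower bounds for these inputs also hold for real weights. A synthetic graph $H$ may have arbitrary real weights. We write $H(A,B)=\sum_{u\in A,v\in B}H_{uv}$.

The cost of a binary tree $T$ with leaf set $S\subseteq V$ is
$$\omega_H(T)=\sum_{\{u,v\}\subseteq S}H_{uv}\,|\mathrm{leaves}(T[u\wedge v])|,$$
where $T[u\wedge v]$ is the smallest subtree containing $u$ and $v$. Let $\omega_G^*(S)$ be the least cost in $G$ of a tree on $S$.

**Definition 1.** $H$ is an *$(\alpha,\beta,s)$-surrogate* for $G$ if every tree $T$ on at most $s$ vertices satisfies
$$\omega_G(T)-\beta\le\omega_H(T)\le\alpha\,\omega_G(T)+\beta .$$

Up to rescaling, this is the property that Imola et al. establish for trees on $V$. It implies that the best tree for $S$ in $H$ costs at most $\alpha\,\omega_G^*(S)+2\beta$ in $G$.

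The next lemma follows from the level decomposition of Charikar and Chatziafratis (2017).

**Lemma 1.** For each tree $T$ on $S$ there is a random set $A\subseteq S$ such that $\omega_H(T)=2|S|\,\mathbb E\,H(A,S\setminus A)$ for every $H$.

*Proof.* For $1\le t\le|S|$, partition $S$ into the maximal subtrees with fewer than $t$ leaves, using singletons when $t=1$. A pair $u,v$ is separated for exactly $|\mathrm{leaves}(T[u\wedge v])|$ values of $t$. Choose $t$ uniformly, and put each part into $A$ independently with probability $1/2$. ∎

### 3.2 Differential Privacy

Two graphs are adjacent if their weights are at $L_1$ distance at most one. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$ for all adjacent $G,G'$ and all events $E$. At distance $j$, group privacy gives parameters $(j\epsilon,\,je^{j\epsilon}\delta)$. We assume $1/n\le\epsilon\le1$ throughout.

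We remove $\epsilon$ by scaling, as Imola et al. do.

**Fact 1.** Let $W=\lfloor1/\epsilon\rfloor$ and $\delta\le\epsilon/n$. If $\mathcal A$ is $(\epsilon,\delta)$-DP, then $G\mapsto\mathcal A(WG)$ is $(1,3/n)$-DP on unweighted graphs.

### 3.3 Planted Clique

*Efficient* means computable by randomized circuits of polynomial size, which includes polynomial time. We ignore finite precision.

**Conjecture PC($p$).** Fix $\kappa>0$ and let $K(N)\le N^{1/2-\kappa}$. No efficient test distinguishes $G(N,p)$ from $G(N,p)$ with a random planted $K$-clique, with advantage at least $1/2$, for infinitely many $N$.

## 4 Lower Bounds

Our main theorem concerns efficient algorithms.

**Theorem 1.** Fix $\alpha\ge5/4$ and $0<\theta<1$, and assume PC($p$) for $p=3/(8\alpha-4)$. Let
$$s=\lfloor n^\theta\rfloor,\qquad m=\min\{\lfloor s/3\rfloor,\ \lfloor(n/s)^{1/10}\rfloor\}.$$
Let $\mathcal A$ be an efficient $(\epsilon,\delta)$-DP algorithm with $\delta\le\epsilon/n$. Suppose that on every input it returns an $(\alpha,\beta,s)$-surrogate with probability at least $1/2$. Then, for all large $n$,
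$$\beta=\Omega\big(s^2\sqrt{m\log m}/\epsilon\big).$$
If its output is always nonnegative, then $\beta=\Omega(s^2m/\epsilon)$. The implied constants are absolute.

For $\theta\le1/11$ we have $m=\lfloor s/3\rfloor$, which gives the lower bounds in the table. A surrogate remains one when $\alpha$ increases. Hence the standard case $p=1/2$ covers every $\alpha\le5/4$, including the $1+o(1)$ distortion of Imola et al.

For constant $\epsilon$ the hard inputs can be taken unweighted. On such inputs the empty graph has error $O(s^3)$. So, for $\theta\le 1/11$, an efficient nonnegative release improves on the empty graph by at most a constant factor.

Our second theorem places no restriction on running time or output format.

**Theorem 2.** There is a constant $c>0$ such that the following holds for $1/c\le s\le n$, $0\le\gamma\le c$ and $\delta\le\epsilon/n$. Suppose the output of an $(\epsilon,\delta)$-DP algorithm determines a tree $T_S$ on every set $S$ of at most $s$ vertices, and that for all $G$ and $S$,
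$$\mathbb E\,\omega_G(T_S)\le(1+\gamma)\,\omega_G^*(S)+\beta .$$
Then $\beta=\Omega\big(\frac{s^2}{\epsilon}\min\{1/\gamma,\sqrt s\}\big)$.

At $\gamma=0$ and $s=n$ this is $\Omega(n^{2.5}/\epsilon)$. Thus the $O(n^2\log n/\epsilon)$ guarantee of the exponential mechanism cannot be extended to all cohorts at once.

### 4.1 Proof of Theorem 1

We hide a denser block in a random bipartite graph. An accurate release must put extra weight on this block. An efficient algorithm cannot locate the block, so it must react to individual edges. By privacy, that reaction is at most proportional to the typical magnitude of the released weights. Accuracy outside the block forces this magnitude to be too small.

We first work with matrices. Call $H$ *$(\alpha,b,m)$-accurate* for $G$ if
$$G(A,B)-b\le H(A,B)\le\alpha G(A,B)+b$$
for every set $A$ of at most $m$ rows and every set $B$ of at most $m$ columns. We write $\operatorname{avg}$ for the average over all entries.

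**The hard distribution.** Our choice of $p$ gives
$$\alpha p\le5/8,\qquad 1-2\alpha p+p=1/4. \tag{1}$$
Let $\tau\in(0,1)$ be an absolute constant, fixed below. Set $q=\tau\sqrt{(\ln m)/m}$ in the signed case and $q=\tau$ in the nonnegative case. Put
$$\Lambda=qm^2,\quad \ell=m^{11},\quad h=\lceil m^{8.5}\rceil,\quad N=2\ell h,\quad K=mh .$$
Asymptotics are in $m$. Constants in $O(\cdot)$ are absolute, while $o(\cdot)$ may depend on $\alpha$ and $\tau$.

We define a distribution $\mathcal P$ on $\ell\times\ell$ Boolean matrices. Take $N$ items, of which $K$ are marked. Assign distinct uniformly random items to the $2\ell$ rows and columns, and let $A^*$ and $B^*$ be the marked rows and columns. Given the marks, the entries are independent, with mean $q$ on $A^*\times B^*$ and mean $pq$ elsewhere.

For a set $I$ of rows and columns, let $\mathcal P_I$ be $\mathcal P$ conditioned on all of $I$ being marked. Let $\mathcal Q_I$ be the distribution in which *only* $I$ is marked.

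We use two lemmas, proved in Appendix A. The first says that knowing four marked indices does not help to detect the others.

**Lemma 2.** Assume PC($p$). For any sequence of sets $I$ with $|I|\le4$, and any efficient randomized $f$ with values in $[-1,1]$,
$$|\mathbb E_{\mathcal P_I}f-\mathbb E_{\mathcal Q_I}f|\le m^{-4.1}\quad\text{for all large }m.$$

The second says that a matrix with small sums on all small rectangles has small entries on average.

**Lemma 3.** If a real $\ell\times\ell$ matrix satisfies $|H(A,B)|\le\Lambda$ whenever $|A|,|B|\le m$, then $\operatorname{avg}H_{uv}^2=O\big(\Lambda^2/(m^3\ln m)\big)$.

The next lemma is the main step.

**Lemma 4.** Assume PC($p$). Let $\mathcal M$ be an efficient map from Boolean to real $\ell\times\ell$ matrices that is $(1,3/\ell)$-DP with respect to one entry. In the nonnegative case, suppose its output is nonnegative. Then, for all large $m$ and $G\sim\mathcal P$, the matrix $H=\mathcal M(G)$ is $(\alpha,\Lambda/1000,m)$-accurate with probability less than $1/4$.

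*Proof.* Suppose this fails for infinitely many $m$. Let $\bar G$ be the mean of $G$ given the marks. Call an outcome *good* if

- $H$ is $(\alpha,\Lambda/1000,m)$-accurate;
- $m/4\le|A^*|,|B^*|\le m$;
- $|G(A,B)-\bar G(A,B)|\le\Lambda/\ln m$ whenever $|A|,|B|\le m$.

The sizes $|A^*|$ and $|B^*|$ have mean $m/2$ and variance at most $m/2$. By Bernstein's inequality, the third condition fails for a fixed rectangle with probability $\exp(-\Omega(qm^2/\ln^2m))$. There are $\exp(O(m\ln m))$ rectangles, and $qm\ge\tau\sqrt m$. So the outcome is good with probability at least $1/4-o(1)$.

**Step 1: good outputs are small.** We claim that, for an absolute constant $C_1$, every good outcome satisfies
$$\max|H_{uv}|\le\Lambda,\qquad \operatorname{avg}H_{uv}^2\le C_1\frac{q^2m}{\ln m},\qquad \operatorname{avg}|H_{uv}|\le C_1\tau. \tag{2}$$
The first bound holds because $|H_{uv}|\le\alpha+\Lambda/1000$.

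Let $H'$ be $H$ with the rows in $A^*$ set to zero. By (1), for $|A|,|B|\le m$,
$$|H'(A,B)|\le\alpha(p\Lambda+\Lambda/\ln m)+\Lambda/1000\le\Lambda .$$
Lemma 3 applies to $H'$, and the removed rows contribute at most $(m/\ell)\Lambda^2\le q^2$ to the mean square. This gives the second bound.

In the signed case, the third bound follows from the second by Cauchy–Schwarz. In the nonnegative case, averaging $H'(A,B)\le\Lambda$ over all $m\times m$ rectangles gives $\operatorname{avg}H'_{uv}\le q=\tau$. The removed rows add at most $(m/\ell)\Lambda\le\tau$. This proves (2).

We now post-process $H$. If it violates (2), replace it by zero. Then set $X=\Pi H\Pi$, where $\Pi$ is the orthogonal projection onto the vectors with sum zero. The map $G\mapsto X$ is efficient and $(1,3/\ell)$-DP. On *every* input, $X$ has zero row and column sums and satisfies
$$\max|X_{uv}|\le4\Lambda,\qquad \operatorname{avg}X_{uv}^2\le C_1\frac{q^2m}{\ln m},\qquad \operatorname{avg}|X_{uv}|\le4C_1\tau. \tag{3}$$
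Let $Z=X(A^*,B^*)$. We bound $\mathbb EZ^2$ in two ways. Squaring prevents the outcomes that are not good from cancelling the good ones.

**Step 2: accuracy makes $Z$ large.** Fix a good outcome. Let $A$ and $B$ be independent uniformly random sets of sizes $|A^*|$ and $|B^*|$. Then
$$Z=H(A^*,B^*)-\mathbb E_BH(A^*,B)-\mathbb E_AH(A,B^*)+\mathbb E_{A,B}H(A,B).$$
With $\bar G$ in place of $H$, the first term equals $q|A^*||B^*|$. Each of the three expectations then equals $pq|A^*||B^*|+O(qm^3/\ell)$. By goodness and (1),
$$Z\ge(1-2\alpha p+p)\,q|A^*||B^*|-\frac{4\Lambda}{1000}-o(\Lambda)\ge\frac{\Lambda}{64}-\frac{\Lambda}{250}-o(\Lambda)\ge\frac{\Lambda}{100}.$$
Therefore
$$\mathbb EZ^2\ge(1/4-o(1))\,10^{-4}\Lambda^2. \tag{4}$$

**Step 3: efficiency and privacy make $Z$ small.** For rows $u,u'$ and columns $v,v'$, let $I=\{u,u',v,v'\}$. All of $I$ is marked with a probability $\rho_{|I|}\le(m/\ell)^{|I|}$ that depends only on $|I|$. These probabilities sum to at most $4m^4$ over all tuples. We have
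$$\mathbb EZ^2=\sum_{u,u',v,v'}\rho_{|I|}\,\mathbb E_{\mathcal P_I}[X_{uv}X_{u'v'}].$$
Apply Lemma 2 to $f=X_{uv}X_{u'v'}/(16\Lambda^2)$, choosing the worst tuple for each $m$. It shows that replacing every $\mathcal P_I$ by $\mathcal Q_I$ changes the sum by at most $4m^4\cdot16\Lambda^2m^{-4.1}=o(\Lambda^2)$.

We can sample $\mathcal Q_I$ as follows. Draw $G_0$ with independent entries of mean $pq$. Put each position of $\{u,u'\}\times\{v,v'\}$ into a set $F$ independently, with probability $(q-pq)/(1-pq)\le q$. Set the entries in $F$ to one, and call the result $G_0\vee F$.

Split the sum into classes according to whether $u=u'$, whether $v=v'$, and which of the positions belong to $F$. There are $O(1)$ classes. Within a class, both $\rho_{|I|}$ and the probability of $F$ are constant. Call an index *free* if it occurs only once in $X_{uv}X_{u'v'}$ and lies on no position of $F$.

Suppose a class has a free index, say $v'$. The input $G_0\vee F$ does not depend on $v'$, so we may sum over $v'$ inside the expectation. Since $\sum_{v'\ne v}X_{u'v'}=-X_{u'v}$, the class contributes at most
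$$(m/\ell)^{|I|}\,\ell^{|I|-1}\cdot16\Lambda^2=o(\Lambda^2).$$

For the other classes we use privacy. The inputs $G_0\vee F$ and $G_0$ differ in at most four entries, so
$$\mathbb E_{G_0\vee F}|X_{uv}X_{u'v'}|\le e^4\,\mathbb E_{G_0}|X_{uv}X_{u'v'}|+O(\Lambda^2/\ell).$$
The last term contributes $O(m^4\Lambda^2/\ell)=o(\Lambda^2)$ in total. The input $G_0$ does not depend on the tuple, so we can sum inside the expectation and use (3).

- If $|I|=4$, then $F$ meets all four indices, so $|F|\ge2$. The contribution is $O\big(q^2m^4\,\mathbb E(\operatorname{avg}|X_{uv}|)^2\big)=O(\tau^2\Lambda^2)$.
- If $|I|=3$, say with $u=u'$, then $F$ meets $v$ and $v'$, so $|F|=2$. Since $\sum_u(\sum_v|X_{uv}|)^2\le\ell^3\operatorname{avg}X_{uv}^2$, the contribution is $O(q^2m^3\cdot q^2m/\ln m)=o(\Lambda^2)$.
- If $|I|=2$, the contribution is $O(m^2\cdot q^2m/\ln m)=o(\Lambda^2)$.

Thus $\mathbb EZ^2\le(C_2\tau^2+o(1))\Lambda^2$ for an absolute constant $C_2\ge1$. Taking $\tau^2=10^{-5}/C_2$ contradicts (4). ∎

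We now pass from trees to matrices.

**Lemma 5.** Let $L,R,D\subseteq V$ be disjoint with $|D|=k\le s/3$, and suppose all edges of $G$ join $L$ to $R$. If $H$ is an $(\alpha,\beta,s)$-surrogate for $G$, then its $L\times R$ submatrix is $(\alpha,6\beta/k,k)$-accurate.

*Proof.* Take nonempty $A\subseteq L$ and $B\subseteq R$ of size at most $k$, and let $U$ be either $A\cup D$ or $D$. Join a tree $T_U$ on $U$ and a tree $T_B$ on $B$ under a new root. The resulting tree $T$ has
$$\omega_H(T)=\omega_H(T_U)+\omega_H(T_B)+(|U|+|B|)\,H(U,B),$$
and the same identity holds for $G$. Neither $U$ nor $B$ contains an edge of $G$, so the first two terms lie in $[-\beta,\beta]$. Hence
$$G(U,B)-3\beta/k\le H(U,B)\le\alpha G(U,B)+3\beta/k .$$
Subtract the case $U=D$ from the case $U=A\cup D$, using $G(D,B)=0$. ∎

*Proof of Theorem 1.* Let $k=\lfloor s/3\rfloor$ and $r=\lfloor k/m\rfloor$, so that $k/2\le rm\le k$. Since $2r\ell+k\le2km^{10}+k\le n$, we can choose disjoint sets $L_1,R_1,\dots,L_r,R_r$ of size $\ell$ and $D$ of size $k$. Let $G$ have an independent sample of $\mathcal P$ on each block $L_j\times R_j$, and no other edges.

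Put $H=\mathcal A(WG)/W$, which is $(1,3/\ell)$-DP by Fact 1. By Lemma 5, with probability at least $1/2$ it is $(\alpha,b,k)$-accurate on $(\bigcup L_j)\times(\bigcup R_j)$, where $b=6\beta/(Wk)$. Assume this event.

Let $b_j^+$ and $b_j^-$ be the maxima of $H(A,B)-\alpha G(A,B)$ and of $G(A,B)-H(A,B)$ over $A\subseteq L_j$ and $B\subseteq R_j$ of size at most $m$. Both are nonnegative, as the sets may be empty. Let $(A_j,B_j)$ attain $b_j^+$. For a uniformly random $J\subseteq[r]$,
$$\sum_{i\ne j}H(A_i,B_j)=4\,\mathbb E_J\,H\Big(\bigcup_{i\in J}A_i,\ \bigcup_{j\notin J}B_j\Big)\in[-4b,4b],$$
because $G$ vanishes on these rectangles. Accuracy on $(\bigcup A_j)\times(\bigcup B_j)$ now gives $\sum_jb_j^+\le5b$. Likewise $\sum_jb_j^-\le5b$. So at least half of the blocks are $(\alpha,20b/r,m)$-accurate.

Let $\mathcal M$ place its input in a uniformly random block, sample the other blocks itself, and return the chosen block of $H$. It is $(1,3/\ell)$-DP, and it is efficient because $n=m^{O(1)}$. On an input from $\mathcal P$, it is $(\alpha,20b/r,m)$-accurate with probability at least $1/4$.

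Lemma 4, applied with the worst $n$ for each $m$, gives $20b/r>qm^2/1000$ for all large $n$. Therefore
$$\beta=Wkb/6=\Omega(Wk\,rm\cdot qm)=\Omega(s^2qm/\epsilon).$$
Substituting the two values of $q$ proves both claims. ∎

### 4.2 Proof of Theorem 2

In a random graph, each cohort has a tree that exploits its own fluctuations. We show that a private release reveals too little about those fluctuations for a random cohort.

For a matrix $M$, let $\|M\|_\square=\max_{A,B}|M(A,B)|$, and let $\|M\|_{\rm col}$ be the sum of the Euclidean norms of its columns.

**Fact 2** (cut-norm decay; Rudelson and Vershynin, 2007). Let $M$ be symmetric with zero diagonal, and let $S$ contain each index independently with probability $\sigma$. Then
$$\mathbb E\|M_{S\times S}\|_\square=O\big(\sigma^2\|M\|_\square+\sigma^{3/2}\|M\|_{\rm col}\big).$$

*Proof of Theorem 2.* By Fact 1, it suffices to prove $\beta=\Omega(s^2\min\{1/\gamma,\sqrt s\})$ for $(1,3/n)$-DP algorithms on unweighted graphs.

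Let $c_1$ be a small constant. By decreasing $s$ by a constant factor, we may assume $s\le c_1^2n$. Define $p$ by
$$\sqrt{sp}=c_1\min\{1/\gamma,\sqrt s\}.$$
Then $p\le c_1^2$, and $sp\ge12$ if $c$ is small enough. Draw $G\sim G(n,p)$, let $Y$ be the output, and set $M_{uv}=\mathbb E[G_{uv}\mid Y]-p$ for $u\ne v$, with $M_{uu}=0$.

**The matrix $M$ is small on a random cohort.** Fix a pair $u,v$. Let $\pi=\mathbb E[G_{uv}\mid Y]$ and $E=\{\pi>2ep\}$. Privacy and the independence of the edges give $\Pr[E\mid G_{uv}=1]\le e\Pr[E]+3/n$. Hence
$$\mathbb E[\pi\mathbf 1_E]\le ep\Pr[E]+3p/n\le\tfrac12\mathbb E[\pi\mathbf 1_E]+3p/n .$$
It follows that $\mathbb EM_{uv}^2\le\mathbb E\pi^2\le4e^2p^2+6p/n=O(p^2)$, and so $\mathbb E\|M\|_{\rm col}=O(pn^{1.5})$.

By Jensen's inequality, $\mathbb E\|M\|_\square\le\mathbb E\|G-\mathbb EG\|_\square$. This is $O(n^{1.5}\sqrt p)$ by Bernstein's inequality and a union bound over the $4^n$ rectangles.

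Let $S$ contain each vertex independently with probability $s/(2n)$. Condition on $s/4\le|S|\le s$, an event of probability at least $1/2$. Fact 2 gives
$$\mathbb E\|M_{S\times S}\|_\square=O\big(s^{1.5}\sqrt p\,(\sqrt{s/n}+\sqrt p)\big)=O(c_1s^{1.5}\sqrt p). \tag{5}$$

**The released tree.** Fix such an $S$ and put $j=|S|$. In the complete graph, every tree on $S$ costs $\kappa_j=(j^3-j)/3$ (Dasgupta, 2016). Since $T_S$ is determined by $Y$, Lemma 1 gives
$$\mathbb E\,\omega_G(T_S)=p\kappa_j+\mathbb E\,\omega_M(T_S)\ge p\kappa_j-2s\,\mathbb E\|M_{S\times S}\|_\square. \tag{6}$$

**A better tree.** Fix $i=\lfloor j/3\rfloor$ disjoint pairs in $S$, and let $A$ be the rest of $S$. Then $|A|p\ge sp/12\ge1$. From each pair, put the vertex with more neighbors in $A$ into $U$ and the other into $U'$, breaking ties by index. Form the tree $((A,U),U')$, using a fixed rule inside each of the three sets.

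This tree depends only on the edges between $A$ and $U\cup U'$. So in its cost under the centered weights $G_{uv}-p$, all other vertex pairs contribute zero in expectation.

Let $d,d'$ be the centered degrees into $A$ of the two vertices of a chosen pair. Their edges to $A$ contribute $(j-i)\max(d,d')+j\min(d,d')$, whose mean is $-\frac i2\mathbb E|d-d'|$. The second and fourth moments of $d-d'$ are $\Theta(sp)$ and $O(s^2p^2)$. Hölder's inequality therefore gives $\mathbb E|d-d'|=\Omega(\sqrt{sp})$. Summing over the $i$ pairs,
$$\mathbb E\,\omega_G^*(S)\le p\kappa_j-c_2s^{2.5}\sqrt p \tag{7}$$
for an absolute constant $c_2>0$.

Combine (6) and (7) with the guarantee, average over $S$, and apply (5):
$$\beta\ge c_2s^{2.5}\sqrt p-\gamma ps^3-O(c_1s^{2.5}\sqrt p).$$
Since $\gamma ps^3\le c_1s^{2.5}\sqrt p$, a small enough $c_1$ gives $\beta=\Omega(s^2\sqrt{sp})$. ∎

## 5 Algorithms for Private Hierarchical Clustering of Cohorts

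We now show that known mechanisms meet these bounds. Let $\mathcal F$ be the family of disjoint pairs $(A,B)$ with $|A|+|B|\le s$, so that $|\mathcal F|\le(2n+1)^s$. By Lemma 1, if
$$G(A,B)-b\le H(A,B)\le\alpha G(A,B)+b\quad\text{for all }(A,B)\in\mathcal F, \tag{8}$$
then $H$ is an $(\alpha,2sb,s)$-surrogate. Below, high probability means $1-n^{-C}$ for any desired constant $C$.

### 5.1 Polynomial-Time Algorithm

Let $H_{uv}=G_{uv}+\xi_{uv}$, with independent $\xi_{uv}\sim\mathrm{Lap}(1/\epsilon)$, and let $H^+_{uv}=\max(H_{uv},0)$. Both releases are $(\epsilon,0)$-DP. The second is the naive baseline in the experiments of Imola et al.

**Lemma 6.** Let $s\ge\log n$. With high probability, $H$ is a $(1,O(s^{2.5}\sqrt{\log n}/\epsilon),s)$-surrogate and $H^+$ is a $(1,O(s^3/\epsilon),s)$-surrogate.

*Proof.* Fix $(A,B)\in\mathcal F$. By Bernstein's inequality, except with probability $O(e^{-x})$, the sums over $A\times B$ satisfy
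$$\Big|\sum\xi_{uv}\Big|=O\Big(\frac{s\sqrt x+x}{\epsilon}\Big),\qquad \sum|\xi_{uv}|=O\Big(\frac{s^2+x}{\epsilon}\Big).$$
Take $x=\Theta(s\log n)$ and a union bound over $\mathcal F$. Since $|H^+_{uv}-G_{uv}|\le|\xi_{uv}|$, both claims follow from (8). ∎

### 5.2 Exponential-Time Algorithm

We use the PREM mechanism.

**Fact 3** (Ghazi et al., 2025, Theorem 3.1). Consider datasets of $M$ records from a domain $\mathcal X$, adjacent if one record is replaced. For any family $\mathcal F$ of counting queries, $0<\zeta<1/2$ and $0<\delta,\xi<1$, there is an $(\epsilon,\delta)$-DP algorithm that outputs a nonnegative histogram. With probability $1-\xi$, this histogram answers every query within a factor $1\pm\zeta$ and additive error
$$\tilde O\Big(\tfrac1{\zeta\epsilon}\big(\log M\log\tfrac1\delta\big)^{3/2}\log^{1/2}|\mathcal X|\,\log\tfrac{|\mathcal F|}{\xi}\Big).$$

**Lemma 7.** For $1/n\le\gamma\le1$ and inverse-polynomial $\delta$, there is an $(\epsilon,\delta)$-DP algorithm that returns a nonnegative $(1+\gamma,\tilde O(s^2/(\gamma\epsilon)),s)$-surrogate with high probability.

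*Proof.* Treat each unit of weight as a record, and pad with dummy records to a fixed polynomial size. Adjacent graphs become adjacent datasets. Apply Fact 3 with $\zeta=\gamma/3$, and divide the output by $1-\zeta$. This gives (8) with $\alpha=1+\gamma$ and $b=\tilde O(s/(\gamma\epsilon))$. ∎

This mechanism scans all of $\mathcal F$, which has size $n^{\Theta(s)}$ for $s=n^\theta$ with $\theta<1$. Taking the best tree for each cohort in the better of the releases from Lemmas 6 and 7 matches Theorem 2 up to factors polylogarithmic in $n$.

## 6 Conclusion

We have shown that the improvement from exponent $2.5$ to $2$ in private hierarchical clustering does not extend to releases that serve every cohort. Near ratio one, the obstacle is information-theoretic. At constant ratio it is computational, and for small cohorts independent noise is optimal among efficient synthetic graphs.

Theorem 1 is conditional on planted clique, and it applies only to synthetic graphs that preserve costs. It does not exclude an efficient release of another kind. We have also shown it to be tight only for $s\le n^{1/11}$. The optimal polynomial-time error for larger cohorts remains open.

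## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 2

We use the generalized Hölder inequality of Finner (1992). Let each nonnegative function $F_\phi$ depend on a subset of some independent variables. Let $a_\phi>0$ be weights such that, for each variable, the functions depending on it have total weight at most one. Then
$$\mathbb E\prod_\phi F_\phi^{a_\phi}\le\prod_\phi(\mathbb EF_\phi)^{a_\phi}.$$

Put $\eta=m^{-4.1}$, and suppose the two expectations in the lemma differ by more than $\eta$ for infinitely many $m$. We build a test for a planted $K$-clique in a graph $\Gamma$ on $N$ vertices. Since $\log_NK\to9.5/19.5<1/2$, this will contradict PC($p$).

**The statistic.** Let $x$ be an ordered clique of size $|I|$ in $\Gamma$. Let $\phi$ be an injection from the $2\ell$ rows and columns into $[N]$ that sends $I$ to $x$. Form a matrix $G$ by setting $G_{uv}=1$ independently with probability $q$ if $\phi(u)\phi(v)$ is an edge of $\Gamma$, and $G_{uv}=0$ otherwise. Let $g_\phi(\Gamma)=\mathbb Ef(G)$, and let $\Phi(x)$ be the average of $g_\phi(\Gamma)$ over all such $\phi$.

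**Its mean.** Under $G(N,p)$ conditioned on a fixed $x$ being a clique, the matrix $G$ has law $\mathcal Q_I$. So $\mathbb E\Phi(x)=\mathbb E_{\mathcal Q_I}f$.

In the planted model, condition on the location of the planted clique and fix $x$ inside it. For uniform $\phi$, the matrix $G$ has law $\mathcal P_I$. So $\mathbb E\Phi(x)=\mathbb E_{\mathcal P_I}f$.

**Its concentration.** In both cases the undetermined edges of $\Gamma$ are independent, and each has an endpoint outside $x$. Each therefore affects $g_\phi$ for at most a fraction $2\ell/N=1/h$ of the injections.

Apply Finner's inequality to $F_\phi=\exp(t(g_\phi-\mathbb Eg_\phi)/h)$, with equal weights of total $h$. Hoeffding's lemma gives $\mathbb EF_\phi\le\exp(t^2/(2h^2))$, so
$$\mathbb E\exp\big(t(\Phi(x)-\mathbb E\Phi(x))\big)\le\exp(t^2/(2h)).$$
Consequently,
$$\Pr\big[|\Phi(x)-\mathbb E\Phi(x)|>\eta/8\big]\le2e^{-h\eta^2/128}=e^{-\Omega(m^{0.3})}.$$

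**The test.** For each of the at most $N^4$ ordered cliques $x$ of size $|I|$, estimate $\Phi(x)$ by sampling. Polynomially many samples make all estimates correct to within $\eta/8$ with probability $1-o(1)$. Accept if some estimate differs by more than $\eta/2$ from the hard-wired number $\mathbb E_{\mathcal Q_I}f$.

Under $G(N,p)$, a union bound shows that all differences are at most $\eta/4$ with probability $1-o(1)$. In the planted model, a fixed $x$ in the clique gives a difference of at least $3\eta/4$ with probability $1-o(1)$. The test is efficient and has advantage $1-o(1)$. ∎

### A.2 Proof of Lemma 3

Put $t=2\Lambda/m$. Let $x\in\{0,\pm1\}^\ell$ have at most $m$ nonzero entries. For any set $A$ of $m$ rows, $\sum_{u\in A}(Hx)_u$ is a difference of two rectangle sums, so it is at most $2\Lambda=mt$. Hence fewer than $m$ rows have $(Hx)_u>t$.

Let $g=\lceil\ln m\rceil$ and $d=\lfloor m/g\rfloor$. Choose a uniform row $u$, uniform columns $v_{ia}$ and uniform signs $\sigma_{ia}$, all independently, for $i\le g$ and $a\le d$. Define
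$$Y_i=\sum_{a=1}^d\sigma_{ia}H_{uv_{ia}}.$$
Given $u$, the $Y_i$ are independent, identically distributed and symmetric. Also $\mathbb EY_1^2=d\cdot\operatorname{avg}H_{uv}^2$.

The chosen columns are distinct except with probability $m^2/\ell$. So for each $j\le g$, Jensen's inequality and the first paragraph give
$$\Pr[Y_1>t/j]^j\le\mathbb E_u\big[\Pr[Y_1>t/j\mid u]^j\big]\le\Pr[Y_1+\dots+Y_j>t]\le\frac{m^2+m}{\ell}\le m^{-8}.$$
For $t/g\le y\le t$, take $j=\lceil t/y\rceil\le\min\{g,2t/y\}$. By symmetry,
$$\Pr[|Y_1|>y]\le2m^{-4y/t}.$$
For $y>t$, the case $j=1$ gives $\Pr[|Y_1|>y]\le2m^{-8}$. Finally, $|Y_1|\le m\Lambda=m^2t/2$ always. Integrating these tails,
$$\mathbb EY_1^2\le\frac{t^2}{g^2}+\int_0^\infty4y\,m^{-4y/t}\,dy+\frac{t^2}{2m^4}\le\frac{2t^2}{\ln^2m}.$$
Dividing by $d=\Omega(m/\ln m)$ yields $\operatorname{avg}H_{uv}^2=O(t^2/(m\ln m))=O(\Lambda^2/(m^3\ln m))$. ∎
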